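# Universal Training Graphs for Space-Time Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that learning with space-time graph neural networks (ST-GNNs) transfers from one explicit graph to all time-varying graphs with doubly stochastic shifts. Every task can be sampled onto this graph so that the risk of every ST-GNN changes by at most $\epsilon$ per layer. The number of nodes $n$ does not depend on the target graph, the horizon or the number of features, and no graph limit is assumed. For filters of order $K$, the optimal $n$ is exponential in $K$. For integral Lipschitz filters, the class used to obtain stability to time warping, it is polynomial: $n=K^{\exp(\tilde\Theta(\epsilon^{-2}))}$. The phenomenon depends on the coupling of hops and delays. No undirected training graph of bounded size exists if it must be static, or if filters may also hop without delay or delay without hopping.

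## 1 Introduction

The parameters of a graph neural network (GNN) are not tied to a graph, so one can train on a small network and deploy on a large one. This matters especially in decentralized control, where agents move and messages take time to travel. For this setting, Hadou, Kanatsoulis and Ribeiro (2022) introduced ST-GNNs, in which every hop costs one unit of delay.

Their motivating problem was the transfer of learning between different space-time structures. They treated nearby structures: a static graph is slightly perturbed on the same node set, and time is slightly warped. Two swarms are rarely close in this sense. They have different sizes, and their links appear and disappear in unrelated ways. We therefore ask a global question. *Is there one space-time structure from which learning transfers to all others, and how small can it be?*

We make two contributions. First, we construct such a structure. It is a Hamming graph whose directions are activated by the digit sum of a counter. Second, we prove lower bounds that hold for every choice of training graphs and training data. The results are summarized below.

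| Filters | Training graph | Optimal $\log n$ |
|---|---|---|
| Order $K$, unit gain | time-varying | $\Theta_\epsilon(K)$ |
| Also integral Lipschitz | time-varying | $\exp(\tilde\Theta(\epsilon^{-2}))\log K$ |
| Order 1 | static, undirected | infinite |
| Undelayed hops or pure delays allowed | time-varying, undirected | infinite |

Thus the smoothness condition imposed to withstand deformations of time also governs the number of nodes needed for training.

Section 2 reviews earlier work, Section 3 describes the architecture, Section 4 states the results and Section 5 concludes. The proofs are in the appendices.

**Notation.** We write $[m]=\{1,\dots,m\}$ and $|\cdot|$ for the Euclidean norm. Matrices carry the operator norm. The letter $c$ denotes positive absolute constants that may change between occurrences, and $\tilde\Theta$ hides powers of $\log(1/\epsilon)$.

## 2 Related Work

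**Stability.** Gama et al. (2020) linked integral Lipschitz filters to stability under relative graph perturbations. Hadou et al. (2022) extended the analysis to ST-GNNs and time warping, and Hadou et al. (2023) treated random link failures. These results compare graphs on the same nodes.

**Transferability.** Transfer across sizes is known when the graphs approximate a common graphon, continuous space or operator (Ruiz et al., 2020; Levie et al., 2021; Le and Jegelka, 2023; Levin et al., 2025). Recent extensions to time-dependent signals also assume a graphon (Yan et al., 2026; Sihag et al., 2026). The sampling lemma of Levie (2023) needs no generative model, but uses the normalization of dense graphs. Yehudai et al. (2021) show that transfer can fail when local structure changes with size.

**Sampling.** The closest constructions sample computation trees or local balls (Kearns et al., 2002; Hamilton et al., 2017; Maehara and NT, 2021; Alimohammadi et al., 2023). Their size can be exponential in the number of hops, and our exponential upper bound is in their spirit. To our knowledge, the polynomial bound and the lower bounds are new. The proofs borrow tree-indexed Markov chains (Benjamini and Peres, 1994), random dyadic grids (Nazarov et al., 2003), multiplicative cascades (Kahane and Peyrière, 1976), and an information inequality of Russo and Zou (2016) and Xu and Raginsky (2017).

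## 3 ST-GNNs on Time-Varying Graphs

### 3.1 Space-Time Graph Filters

A *time-varying graph* $\mathcal G$ on $N$ nodes is a sequence of doubly stochastic $N\times N$ matrices $P_s$, $s\in[T]$. An example is the diffusion step $e^{-T_{\rm s}\mathbf S}$ of Hadou et al. (2022), with $T_{\rm s}$ the sampling period and $\mathbf S$ the current Laplacian. The graph is *undirected* if every $P_s$ is symmetric, and *static* if $P_s$ does not depend on $s$.

A *signal* $X$ assigns a feature vector $X_s(i)$ to each time and node, and is zero outside $[T]$. Its norm is
$$\|X\|^2=\mathbb E\,\frac1{NT}\sum_{s,i}|X_s(i)|^2,$$
where the expectation covers any randomness in the signal and the graph.

We number time backward, so that $s+1$ is the sample preceding $s$. The space-time shift and the filter with matrix taps $h_0,\dots,h_K$ are
$$(\mathcal AX)_s=P_sX_{s+1},\qquad h(\mathcal A)X=\sum_{k=0}^Kh_k\mathcal A^kX .$$
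This is the recursion that Hadou et al. (2022) run on moving networks. Write $h(z)=\sum_kh_kz^k$. All filters have *unit gain*: $\|h(z)\|\le1$ for $|z|=1$.

**Definition 1 (Integral Lipschitz Filters).** A filter is integral Lipschitz with constant $C$ if $|1-z|\,\|h'(z)\|\le C$ for $|z|=1$.

With $z=e^{-T_{\rm s}(\lambda+j\omega)}$, this follows from the condition of Hadou et al. (2022) restricted to $\lambda=0$ and the Nyquist band.

The *walk* of $\mathcal G$ is the Markov chain $(Z_s)$ with uniform marginals that moves from time $s$ to $s+1$ by $P_s$. Then
$$(h(\mathcal A)X)_s(Z_s)=\mathbb E\Big[\sum_{k}h_kX_{s+k}(Z_{s+k})\,\Big|\,Z_s\Big].$$
Jensen's inequality and Plancherel's theorem along each path give
$$\|h(\mathcal A)X\|\le\|X\|.\tag{1}$$

### 3.2 Space-Time Graph Neural Networks

An $L$-layer ST-GNN of order $K$ maps $X^0=X$ to $\Phi(X)=X^L$ by
$$X^\ell=\sigma_\ell\big(h_\ell(\mathcal A)X^{\ell-1}\big).$$
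Each $\sigma_\ell$ is a 1-Lipschitz map of feature vectors, applied at every node and time in $[T]$. This covers pointwise activations and local readouts. Widths are arbitrary. The network is *centered* if every $\sigma_\ell(0)=0$, and then $\|X^\ell\|\le\|X\|$ by (1).

## 4 Transferability

### 4.1 Transfer Model

A *task* is a possibly random triple $(\mathcal G,X,Y)$. The target $Y$ is arbitrary; it may be the action of a centralized controller. The *risk* of a network is $\mathcal R(\Phi)=\|\Phi(X)-Y\|$.

**Definition 2 (Surrogate Task).** A task with risk $\mathcal R'$, and with the same horizon and feature dimensions, is an $\epsilon$-surrogate for a class of networks if every $\Phi$ in the class satisfies
$$|\mathcal R'(\Phi)-\mathcal R(\Phi)|\le\epsilon\sum_{\ell=0}^{L-1}\|X^\ell\|.$$
The features $X^\ell$ are those of the original task.

For centered networks the right side is at most $\epsilon L\|X\|$. A minimizer of the surrogate risk over any family of such $L$-layer networks is therefore within $2\epsilon L\|X\|$ of optimal on the original task. A surrogate is an ordinary task: it runs the same architecture and scores all nodes and times.

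### 4.2 Counter Graphs

**Definition 3 (Counter Graph).** Fix $m\ge2$, an offset $\tau$, and integers $1=B_0<\dots<B_J$, each dividing the next. For $s\in\mathbb Z$ write
$$(s-\tau)\bmod B_J=\sum_{j<J}\gamma_jB_j,\qquad0\le\gamma_j<B_{j+1}/B_j,$$
and put $d(s)=1+\sum_j\gamma_j$. The counter graph has nodes $[m]^D$, where $D\ge\max_s d(s)$. Its shift at time $s$ averages over coordinate $d(s+1)$.

Every snapshot is an undirected disjoint union of $m$-cliques. We use two disjoint unions of counter graphs.

- $\mathcal B_1$ has $J=1$ and $B_1=D=mK$, with one counter graph for each $\tau$ modulo $mK$. It has $mK\,m^{mK}$ nodes.
- $\mathcal B_2$ has an integer parameter $\mu\ge1$. Here $J=1+\lceil\log_2(mK)/\mu\rceil$, $D=J2^\mu$, and $B_j=2^{\alpha+(j-1)\mu}$ for $j\ge1$. There is one counter graph for each $\alpha\in[\mu]$ and each $\tau$ modulo $2^{J\mu}$. It has $\mu2^{J\mu}m^D$ nodes.

A counter makes the time axis a forest. Times with $d(s)=1$ are roots. Any other $s$ has parent $p=s-B_j$, where $\gamma_j$ is its lowest nonzero digit.

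**Definition 4 (Sampling Map).** Extend $\mathcal G$ to all times by repeating $P_1$. For each $s$ and each $(v_1,\dots,v_{d(s)})$, draw with fresh randomness a node $\pi_s(v)$ of $\mathcal G$. It is uniform if $s$ is a root. Otherwise its law is row $\pi_p(v)$ of $P_p\cdots P_{s-1}$, where $p$ is the parent of $s$. A signal $W$ on $\mathcal G$ is sampled as $(\pi W)_s(v)=W_s(\pi_s(v))$.

The map depends on neither the signal nor the network. Each $\pi_s(v)$ is uniform, so $\|\pi W\|=\|W\|$.

### 4.3 Transferability of Space-Time Graph Filters

Let $\mathcal A'$ denote the shift of the training graph.

**Proposition 1 (Filters Commute with Sampling).** For every time-varying graph $\mathcal G$, filter $h$ of order $K$ and signal $W$,
$$\|h(\mathcal A')\pi W-\pi h(\mathcal A)W\|^2\le\beta\,\|W\|^2$$
holds on $\mathcal B_1$ with $\beta=2/m$. It holds on $\mathcal B_2$ with $\beta=2/m+c(1+C)^2/\mu$ if either

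- (A1) $h$ is integral Lipschitz with constant $C$, or
- (A2) $\mathcal G$ is static and undirected, in which case we put $C=0$.

At each carry, the counter replaces many short steps of the walk by one independent long step. This frees coordinates, so only $O(2^\mu\log (mK))$ are ever needed. It also misplaces the moment at which information becomes available. Integral Lipschitz filters resolve long lags only coarsely, so they notice this in about one octave out of $\mu$.

### 4.4 Transferability of Space-Time Graph Neural Networks

**Theorem 1 (Universal Training Graph).** Let $K\ge2$ and $0<\epsilon\le1/2$. There is an undirected time-varying graph $\mathcal B$ on $n$ nodes, with degrees $O(\epsilon^{-2})$ and
$$\log n\le cK\epsilon^{-2}\log(1/\epsilon),$$
such that for every task $(\mathcal G,X,Y)$ and every ST-GNN of order $K$,
$$\|\Phi(\pi X)-\pi\Phi(X)\|\le\epsilon\sum_{\ell=0}^{L-1}\|X^\ell\|.\tag{2}$$
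In particular, $(\mathcal B,\pi X,\pi Y)$ is an $\epsilon$-surrogate. If all filters satisfy (A1), or if the graph satisfies (A2), the same holds with
$$\log n\le\exp\big(c(1+C)^2\epsilon^{-2}\big)\log K .$$
The graph $\mathcal B$ depends only on $K$, $\epsilon$ and $C$.

Sampling requires random walks on the target graph. The next consequence requires no access to the target.

**Corollary 1 (One Graph Certifies All).** Let $\Phi,\Psi$ be centered $L$-layer networks covered by Theorem 1. If $\|\Phi(X')-\Psi(X')\|\le\delta\|X'\|$ for all signals on $\mathcal B$, then
$$\|\Phi(X)-\Psi(X)\|\le(\delta+2L\epsilon)\|X\|$$
for all signals on every graph covered by that theorem.

### 4.5 Optimality

**Theorem 2 (Size of Training Graphs).** There is an absolute $\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$, and suppose that every task has an $\epsilon$-surrogate on graphs with at most $n$ nodes.

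1. If the class contains all one-layer ST-GNNs of order $K\ge2$, then $\log n\ge K/5$.
2. If it contains those that are integral Lipschitz with $C=1$, and $K\ge\exp(\epsilon^{-2})$, then
$$\log n\ge\exp\Big(\frac{c\,\epsilon^{-2}}{\sqrt{\log(1/\epsilon)}}\Big)\log K .$$

These surrogates may be directed, random and tailored to the task. So the large exponent in Theorem 1 is a property of the problem.

**Theorem 3 (Motion and Coupled Delays Are Necessary).** Let $\epsilon\le10^{-3}$. For every $n$ there is a task on a static 3-regular graph with the following properties.

1. It has no $\epsilon$-surrogate on static undirected graphs with at most $n$ nodes, even for one-layer networks with $K=C=1$.
2. If filters may also use the undelayed hop $(\mathcal SX)_s=P_sX_s$ or the pure delay $(\mathcal DX)_s=X_{s+1}$, it has no $\epsilon$-surrogate on time-varying undirected graphs with at most $n$ nodes.

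An undirected training graph must therefore move even when the target does not. Part 2 applies to product-graph architectures such as that of Isufi and Mazzola (2021).

## 5 Conclusions

Tying each hop to one delay makes ST-GNNs transferable from a single graph to all time-varying graphs. The integral Lipschitz condition lowers the size of that graph from exponential to polynomial in the filter order, and both rates are optimal.

The sizes are impractical at small $\epsilon$, and Theorem 2 shows that improving them requires further assumptions. The lower bounds use a general 1-Lipschitz readout and, except in Theorem 2(1), many features. Our results concern imitation risk at a given sampling rate, and do not cover closed-loop trajectories. The factor $\sqrt{\log(1/\epsilon)}$ in Theorem 2 remains open.

## A Proof of Proposition 1

Put $h_k=0$ for $k>K$. For a sequence $w=(w_t)_{t\ge0}$ and an integer $\rho\ge1$, define the part of the filter that crosses a cut at $\rho$:
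$$(\Gamma_\rho w)_i=\sum_{t\ge\rho}h_{t-i}w_t,\qquad0\le i<\rho .$$
Sequences carry the $\ell^2$ norm $\|\cdot\|_2$.

**Lemma 1.** Under (A1), $\sum_{\rho\ge1}\rho^{-1}\|\Gamma_\rho w\|_2^2\le c(1+C)^2\|w\|_2^2$.

*Proof.* The quantity $\|h(e^{\mathrm i(\theta+\eta)})-h(e^{\mathrm i\theta})\|$ is at most $2$, and it is at most $\pi C|\eta|/|\theta|$ when $2|\eta|\le|\theta|\le\pi$. Its $L^2(d\theta)$ norm is thus at most $c(1+C)|\eta|^{1/2}$. Averaging against the Fejér kernel gives, for each $q\ge1$, a polynomial $p_q$ of degree less than $q$ with
$$\Big(\int\|(h-p_q)(e^{\mathrm i\theta})\|^2\,d\theta\Big)^{1/2}\le c(1+C)q^{-1/2}.$$

Let $w^{(k)}$ be the restriction of $w$ to $[2^k\rho,2^{k+1}\rho)$. For $k\ge1$, all lags in $\Gamma_\rho w^{(k)}$ exceed $q=2^{k-1}\rho$, so we may replace $h$ by $h-p_q$. By Cauchy–Schwarz in $\theta$, each of the $\rho$ outputs has norm at most $c(1+C)q^{-1/2}\|w^{(k)}\|_2$. Hence
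$$\|\Gamma_\rho w^{(k)}\|_2\le c(1+C)2^{-k/2}\|w^{(k)}\|_2 .$$
This also holds for $k=0$, by unit gain. Summing and applying Cauchy–Schwarz,
$$\|\Gamma_\rho w\|_2^2\le c(1+C)^2\sum_{k\ge0}2^{-k/2}\|w^{(k)}\|_2^2 .$$
For fixed $t$ and $k$, the sum of $1/\rho$ over $2^k\rho\le t<2^{k+1}\rho$ is at most $1$. The lemma follows. ∎

*Proof of Proposition 1.* By conditioning, we may take $\mathcal G$ and $W$ deterministic. We work on one counter graph and then average over $\alpha$ and $\tau$.

A level-$j$ block is an interval of length $B_j$ starting in $\tau+B_j\mathbb Z$. Let $s_j$ be the start of the level-$j$ block containing $s$, so $s_0=s$. Three facts follow from the digit expansion.

- The subtree of a time $u$ is an interval starting at $u$, on which $d>d(u)$ except at $u$.
- If $p$ is the parent of $u$, then $d(p)=d(u)-1$ and $d\ge d(u)$ on $(p,u]$.
- If $s<t$ lie in one tree and $j$ is the largest level with $s_j\ne t_j$, their last common ancestor $s\wedge t$ is $s_j$.

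Let $\tilde Z$ be the Markov chain indexed by this forest, with independent uniform roots and the transitions of Definition 4. By the second fact, along any fixed path $(V_t)$ of the walk on the counter graph, $(\pi_t(V_t))$ has the law of $\tilde Z$. Put $F_s=\sum_{t\ge s}h_{t-s}W_t(\tilde Z_t)$.

**Step 1: Variance.** Fix $(s,v)$. Condition on the values $\mathcal L$ of $\pi_p(v)$ at $s$ and at its ancestors $p$. The times after $s$ split into subtrees whose top vertex $u$ is a root, or a child of $s$ or of an ancestor of $s$. Their contributions $F_{s,u}$ to $F_s$ are conditionally independent.

The walk from $(s,v)$ reaches time $u$ with its first $d(u)-1$ coordinates unchanged. Coordinate $d(u)$ then takes a uniform value $a\in[m]$ and keeps it throughout the subtree. So this subtree contributes $m^{-1}\sum_aG_{u,a}$ to $(h(\mathcal A')\pi W)_s(v)$, where each $G_{u,a}$ is an average of copies of $F_{s,u}$.

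Thus $G_{u,a}$ has the same conditional mean as $F_{s,u}$ and no larger conditional variance. The $G_{u,a}$ use disjoint samples, so they are conditionally independent. The filter output therefore has conditional mean $\mathbb E[F_s\mid\mathcal L]$ and conditional variance at most $m^{-1}\mathrm{Var}(F_s\mid\mathcal L)$.

The vector $(\pi h(\mathcal A)W)_s(v)$ is determined by $\mathcal L$. Let $E_s$ be its difference from $\mathbb E[F_s\mid\mathcal L]$. The mean square error at $(s,v)$ is at most
$$\mathbb E|E_s|^2+m^{-1}\mathbb E|F_s|^2 .$$
By Plancherel's theorem, $\sum_s\mathbb E|F_s|^2\le T\|W\|^2$. The variance thus contributes $1/m$ to $\beta$.

**Step 2: Bias.** Along an ancestral line, $\tilde Z$ has the law of the walk $Z$ of $\mathcal G$, so we may compute $E_s$ with $Z$. Let $\mathbb E_u$ denote conditioning on $(Z_t)_{t\le u}$, and abbreviate $W_t(Z_t)$ to $W_t$. Then
$$E_s=\sum_{t> s}h_{t-s}(\mathbb E_s-\mathbb E_{s\wedge t})W_t,$$
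where $\mathbb E_{s\wedge t}=\mathbb E$ for times in different trees. By the third fact,
$$E_s=\sum_{j=1}^{J-1}(\mathbb E_{s_{j-1}}-\mathbb E_{s_j})\sum_{t\ge s_j+B_j}h_{t-s}W_t+(\mathbb E_{s_{J-1}}-\mathbb E)\sum_{t\ge s_J+B_J}h_{t-s}W_t.\tag{3}$$
These terms are orthogonal.

Sum the mean square of the last term over a level-$J$ block $[e-B_J,e)$. By Plancherel's theorem, the result is at most $\sum_{e\le t<e+K}\mathbb E|W_t|^2$. After averaging over $\tau$, this contributes $K/B_J\le1/m$ to $\beta$. The claim for $\mathcal B_1$ follows.

For the other terms, set $w^u_i=(\mathbb E_u-\mathbb E_{u-1})W_{u+i}$. Expand the $j$th term of (3) into its orthogonal increments at the times $u\in(s_j,s_{j-1}]$. For fixed $u$ and $j$, their mean squares sum over $s$ to at most $\mathbb E\|\Gamma_\rho w^u\|_2^2$, where $\rho=u_j+B_j-u$.

As $\tau$ varies, $\rho$ is uniform on $[B_j]$. Each power of two equals $B_j$ for at most one pair $(\alpha,j)$. So a given $\rho$ receives total weight at most $\mu^{-1}\sum_{2^k\ge\rho}2^{-k}\le2/(\mu\rho)$. It remains to show that
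$$\sum_u\sum_{\rho\ge1}\rho^{-1}\,\mathbb E\|\Gamma_\rho w^u\|_2^2\le c(1+C)^2\,T\|W\|^2.\tag{4}$$
Under (A1), this follows from Lemma 1, because $\sum_u\mathbb E\|w^u\|_2^2\le T\|W\|^2$.

**Step 3: Static graphs.** Under (A2), expand $W$ in an orthonormal eigenbasis of $P$. For distinct basis vectors $\phi$ with eigenvalues $\lambda$, the variables $\phi(Z_u)-\lambda\phi(Z_{u-1})$ are orthogonal, with variances $1-\lambda^2$. So it suffices to treat $W_t=\phi\,x_t$ with $|\lambda|<1$. In this case
$$w_i^u=\lambda^ix_{u+i}\big(\phi(Z_u)-\lambda\phi(Z_{u-1})\big).$$
Unit gain gives $\sum_u\mathbb E\|\Gamma_\rho w^u\|_2^2\le\lambda^{2\rho}\|x\|_2^2$.

Alternatively, write the sum defining $\Gamma_\rho$ as the sum over $t\ge i$ minus the sum over $i\le t<\rho$. The first applies $\lambda^ih(\lambda z)$ to $x$, and $h(\lambda z)$ has unit gain by the maximum principle. Each part has total mean square at most $(1-\lambda^{2\rho})\|x\|_2^2$.

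Splitting at $\rho=1/(1-\lambda^2)$ gives $\sum_\rho\rho^{-1}\min\{\lambda^{2\rho},4(1-\lambda^{2\rho})\}\le5$, which proves (4). ∎

## B Proofs of Theorem 1 and Corollary 1

Take $m=\lceil4\epsilon^{-2}\rceil$ and $\mu=\lceil2c(1+C)^2\epsilon^{-2}\rceil$, with $c$ from Proposition 1. Then $\beta\le\epsilon^2$, and the node counts in Section 4.2 give the stated sizes.

Let $\tilde X^\ell$ be the features on $\mathcal B$ with input $\pi X$. Sampling commutes with $\sigma_\ell$, and $X^{\ell-1}$ does not depend on the sampling. By (1) and Proposition 1,
$$\|\tilde X^\ell-\pi X^\ell\|\le\|h_\ell(\mathcal A')\tilde X^{\ell-1}-\pi h_\ell(\mathcal A)X^{\ell-1}\|\le\|\tilde X^{\ell-1}-\pi X^{\ell-1}\|+\epsilon\|X^{\ell-1}\|.$$
Induction gives (2). Since $\pi$ preserves norms, the triangle inequality gives the surrogate property. Applying (2) to both $\Phi$ and $\Psi$ gives Corollary 1. ∎

## C Two Lemmas on Surrogates

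The first lemma turns an arbitrary surrogate into a sampling map.

**Lemma 2.** Let $b$ be a filter of order $K$. Consider a deterministic task with $Y=0$ and $T\ge K/\epsilon^2$, in which $|X|\le1$ and $|b(\mathcal A)X|\le1$ everywhere. Suppose it has an $\epsilon$-surrogate for the one-layer networks with the stacked filter $h=\frac14\binom Ib$. Then there is a map $\pi$, from the time-node pairs of the surrogate to those of the task with time at most $T-K$, such that
$$\|b(\mathcal A')\pi X-\pi b(\mathcal A)X\|\le17\epsilon,\qquad\text{where }\pi W=W\circ\pi.$$

*Proof.* Let $\Sigma$ be the set of values of $h(\mathcal A)X$ at times at most $T-K$. Let $\Phi$ have filter $h$ and readout $\mathrm{dist}(\cdot,\Sigma)$. Its output on the task vanishes at these times and is at most $1$ at the others, so $\mathcal R(\Phi)\le\epsilon$.

The zero readout shows that the surrogate target has norm at most $\epsilon$. Hence the surrogate input $X'$ satisfies $\|\Phi(X')\|\le3\epsilon$. Let $\pi$ select a nearest point of $\Sigma$. Then
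$$\|X'-\pi X\|^2+\|b(\mathcal A')X'-\pi b(\mathcal A)X\|^2\le144\epsilon^2 .$$
Now use (1) and $12\sqrt2<17$. ∎

The second lemma limits what a small graph can remember. Let $V$ be the walk of the surrogate. With $I$ denoting mutual information, define
$$\iota(s,t)=I(V_t;V_{s+1}\mid V_s),\qquad\bar\iota(a)=\frac1T\sum_{s=1}^{T-a}\iota(s,s+a).$$
For a random surrogate, we compute these for each realization and average.

**Lemma 3.** The sequence $\bar\iota$ is nonincreasing, and $\sum_{a\ge1}\bar\iota(a)\le\log n$.

*Proof.* By data processing, $\iota(s,t)$ is nonincreasing in $t$. By the Markov property, $\iota(s,t)=H(V_t\mid V_s)-H(V_t\mid V_{s+1})$. The sum over $s<t$ telescopes to at most $\log n$. ∎

## D Proof of Theorem 2

Throughout, $T\ge K/\epsilon^2$ and $\epsilon\le1/100$.

### D.1 General Filters

Take nodes $x\in\{\pm1\}^K$, with coordinates indexed modulo $K$. Let $P_s$ average over coordinate $s+1$, and put $X_s(x)=x_{s+1}$. At times $s\le T-K$ we have $|\mathcal A^{K-1}X|=1$ and $\mathcal A^KX=0$.

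Lemma 2 with $b=2^{-1/2}\binom{z^{K-1}}{z^K}$ gives a $\pm1$-valued signal $f=\pi X$ with
$$\|\mathcal A'^{K-1}f\|\ge1-25\epsilon,\qquad\|\mathcal A'^Kf\|\le25\epsilon .$$
For $t=s+K$, Pinsker's inequality gives
$$\mathbb E\big(\mathbb E[f_t(V_t)\mid V_{s+1}]-\mathbb E[f_t(V_t)\mid V_s]\big)^2\le2\iota(s,t).$$
The left side is the difference of the two second moments. Summing over $s$,
$$2\bar\iota(K)\ge(1-25\epsilon)^2-(25\epsilon)^2-1/T\ge2/5 .$$
By Lemma 3, $\log n\ge K\bar\iota(K)\ge K/5$. ∎

### D.2 Integral Lipschitz Filters

We force the surrogate walk to write a random word while rarely erasing it, and then measure how much of the word its state must store.

Call $\xi$ *$\sigma$-subgaussian* if $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. We use two known facts.

- **(F1)** A mean-zero variable with $\mathbb P(|\xi|>x)\le2e^{-x^2/\sigma^2}$ for all $x\ge0$ is $c\sigma$-subgaussian (Vershynin, 2018, Proposition 2.5.2).
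- **(F2)** If $f(A,x)$ is $\sigma$-subgaussian for every fixed $x$, then $\mathbb Ef(A,B)\le\sigma\sqrt{2I(A;B)}$ (Xu and Raginsky, 2017, Lemma 1).

Let $r$ be a large absolute integer, fixed in Step 3. Put $R=3r$, $\eta=1/(80r)$ and $J=\lfloor\log_R(K/3)\rfloor$.

**Step 1: The task.** The nodes are $[64]^T$, and $P_s$ averages over coordinate $s+1$ for $s<T$. The *word* of a node at time $s$ consists of its first $s$ coordinates. Each step of the walk appends a uniform letter. Write $y\preceq x$ if $y$ is a prefix of $x$.

Let $a_j(x)$ be the longest prefix of $x$ whose length is a multiple of $R^j$. For $j\in[J]$, let $E_j(x)$ consist of the prefixes of $a_j(x)$ whose length is a multiple of $R^{j-1}$ and which omit fewer than $4R^j$ of its letters. This set has at most $4R$ elements.

A pair $(x,x')$ *passes test $j$* if $a_{j-1}(x)\in E_j(x')$. In that case
$$a_j(x)\preceq a_{j-1}(x)\preceq a_j(x').\tag{5}$$
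If $x'$ extends $x$ by $k\in[R^j,3R^j)$ letters, then the pair passes and $a_j(x')$ strictly extends $x$.

Let the vectors $\mathbf e_y$, indexed by words, be orthonormal. The signal has $J$ blocks, and $b$ acts on block $j$ by $b_j$:
$$X^{(j)}(x)=\kappa\Big(\mathbf e_{a_j(x)},\sum_{y\in E_j(x)}\mathbf e_y\Big),\qquad b_j(z)=\frac1{2R^j}\sum_{k=R^j}^{3R^j-1}z^k,$$
where $\kappa^{-2}=(4R+1)J$. The coefficients of $(1-z)b_j'(z)$ have absolute sum at most $3$. So the filter $h$ of Lemma 2 is integral Lipschitz with $C=1$, and that lemma applies.

Let $Z_s$ now denote the word of $\pi(s,V_s)$. Let $\kappa\delta_j(s,v)$ be the norm of block $j$ of the error in Lemma 2. Then
$$\sum_{j=1}^J\|\delta_j\|^2\le cJ\epsilon^2.\tag{6}$$

Take $s\le T-K$ and $k$ uniform on $[R^j,3R^j)$, and condition on $V_s$. Reading off single coordinates of the error gives two estimates:

- $(Z_s,Z_{s+k})$ fails test $j$ with probability at most $\delta_j$;
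- $a_j(Z_{s+k})$ takes any given value with probability at most $1/64+\delta_j$.

When the test passes, $a_j(Z_{s+k})$ has one of four lengths. It is therefore a prefix of any given word with probability at most $5\delta_j+1/16$.

Call $s$ *$j$-regular* if $\delta_j(s,V_s)\le\eta$. Suppose that $s$ is $j$-regular and that $k$ is uniform on a subinterval of $[R^j,3R^j)$ of length $R^j$. The probabilities above at most double, so for every word $x$,
$$\mathbb P(\text{test }j\text{ fails}\mid V_s)\le2\eta,\qquad\mathbb P\big(a_j(Z_{s+k})\preceq x\mid V_s\big)\le\tfrac14.\tag{7}$$

**Step 2: Nested windows.** Fix levels $1\le j_0<j_1=j_0+g<J$. A level-$j$ *window* is a time interval whose duration is uniform on $[2R^j,3R^j)$. All durations are independent of each other and of the walk.

Level-$j_0$ windows are *leaves*. For $j>j_0$, a level-$j$ window starting at $s_0$ begins with $r$ consecutive level-$(j-1)$ windows. These children end at times $s_1,\dots,s_r$, and the window itself ends at $s_{r+1}$. Since $s_r-s_0<R^j$, the gap $s_{r+1}-s_r$ is conditionally uniform on a subinterval of $[R^j,3R^j)$ of length $R^j$.

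The *history* at an endpoint consists of the surrogate, the starting time, the walk so far, and the durations of the windows already completed. The *mark* of a level-$j$ window is $a_j(Z_{\rm end})$.

A non-leaf window has $r$ *checks*. Check $l$ examines $(Z_{s_l},Z_{s_{l+1}})$, using test $j-1$ if $l<r$ and test $j$ if $l=r$. It is *regular* if $s_l$ is regular for that test. By (5), if checks $l,\dots,r$ pass, then the mark of child $l$ is a prefix of the mark of the window.

For a regular check put $\chi_l=\mathbf 1_{\rm pass}/\mathbb P(\text{pass}\mid\text{history at }s_l)$. For other checks put $\chi_l=1$. Let $\omega_l=\chi_l\cdots\chi_r$. By (7),
$$0\le\omega_l\le2,\qquad\mathbb E[\omega_l\mid\text{history at }s_l]=1.\tag{8}$$
Each $\chi_l$ is zero or at least one. So $(\omega_l)$ vanishes up to some index and is nonincreasing afterward.

Given numbers $\xi$ on the leaves, define $A(\xi)=\xi$ on a leaf and
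$$A(\xi)=\frac1r\sum_{l=1}^r\omega_lA_l(\xi)$$
on other windows, where $A_l$ is the value on child $l$.

**Step 3: Concentration.** Suppose that each $\zeta_l$ is determined at $s_l$ and is $\sigma$-subgaussian given the history at $s_{l-1}$. By (8), $\zeta=r^{-1}\sum_l\omega_l\zeta_l$ has conditional mean zero at $s_0$. The superlevel sets of $(\omega_l)$ are intervals, so
$$|\zeta|\le\frac4r\max_l|\zeta_1+\dots+\zeta_l| .$$
The maximal Azuma inequality and (F1) show that $\zeta$ is conditionally $c\sigma/\sqrt r$-subgaussian, with $c$ independent of $r$. Fix $r$ so that this parameter is at most $\sigma/2$. There are two consequences.

First, let $U=A(1)$. Then
$$U-1=\frac1r\sum_l\omega_l(U_l-1)+\frac1r\sum_l(\omega_l-1).$$
The last term has mean zero and lies in $[-1,1]$. Subgaussian parameters are subadditive, so by induction $U-1$ is 2-subgaussian on every window. With $\theta=c\sqrt{\log(1/\epsilon)}$, every event $\Omega$ therefore satisfies
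$$\mathbb E[U\mathbf 1_\Omega]\le\theta\,\mathbb P(\Omega)+\mathbb E(U-\theta)_+\le\theta\,\mathbb P(\Omega)+\epsilon^2.\tag{9}$$

Second, for a word $x$, give each leaf the value
$$\xi_x=\mathbf 1\{\text{mark}\preceq x\}-\mathbb P(\text{mark}\preceq x\mid\text{history at its start}).$$
On a level-$j_1$ window, $\Xi_x=A(\xi_x)$ is $2^{-g}$-subgaussian given the history at its start.

**Step 4: The final word recalls the leaves.** Start a level-$j_1$ window at a uniform time $u\in[T-2K]$, and let $u'$ be its end. Draw $t-u$ independently and uniformly from $[2R^{j_1+1},3R^{j_1+1})$. The *final check* applies test $j_1+1$ to $(Z_{u'},Z_t)$, and (7) applies to it when $u'$ is $(j_1+1)$-regular.

Call a leaf *clean* if its start is $j_0$-regular and all checks entering its weight are regular. Suppose the final check passes. Then every clean leaf of nonzero weight has its mark as a prefix of $Z_t$, so $\xi_{Z_t}\ge3/4$ there by (7). Always $\xi_{Z_t}\ge-1$. Hence
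$$\Xi_{Z_t}\ge\tfrac34U-2A(\mathbf 1_{\rm not\ clean})-2U\mathbf 1_{\rm final\ check\ fails}.\tag{10}$$

The start of any given check or leaf is independent of the walk and takes each value with probability at most $2/T$. So it fails to be $j$-regular with probability at most $2\eta^{-2}\|\delta_j\|^2$.

Consider the leaves spoiled by a check of a level-$j$ window. By (8), the product of the weights above that window has mean one given the history at its end. Their expected contribution to $A(\mathbf 1_{\rm not\ clean})$ is thus at most the average, over level-$j$ windows, of $\mathbb E[U\mathbf 1_\Omega]$. Here $U$ belongs to the window, and $\Omega$ is the event that one of its $r$ checks is irregular. By (9), this is at most
$$c\theta\big(\|\delta_{j-1}\|^2+\|\delta_j\|^2\big)+\epsilon^2 .$$
Likewise, irregular leaf starts contribute at most $c\|\delta_{j_0}\|^2$. By (7) and (9),
$$\mathbb E[U\mathbf 1_{\rm final\ check\ fails}]\le2\eta+c\theta\|\delta_{j_1+1}\|^2+\epsilon^2 .$$
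Since $\mathbb EU=1$, (10) gives
$$\mathbb E\,\Xi_{Z_t}\ge\frac34-\frac1{20}-c\theta\sum_{j=j_0}^{j_1+1}\big(\|\delta_j\|^2+\epsilon^2\big).$$

Choose $g=\lfloor c'\epsilon^{-2}/\sqrt{\log(1/\epsilon)}\rfloor$, with $c'$ a small absolute constant. For small $\epsilon$ and $K\ge\exp(\epsilon^{-2})$, we have $g\ge1$ and $J\ge2(g+2)$. By (6) and Markov's inequality, the last sum is at most $cg\epsilon^2$ for at least $J/4$ values of $j_0$. For these values, $\mathbb E\,\Xi_{Z_t}\ge1/2$.

**Step 5: Counting information.** Condition on the surrogate and on $u$, $t$ and $V_u$. The family $(\Xi_x)$ is a function of the durations and of the walk on $[u,u+3R^{j_1}]$, while $Z_t$ is a function of $V_t$. The durations are independent of the walk. So the mutual information between these two objects is at most
$$I(V_t;V_{u+3R^{j_1}}\mid V_u)=\sum_{s=u}^{u+3R^{j_1}-1}\iota(s,t).$$
All lags $t-s$ in this sum lie in $[R^{j_1+1},3R^{j_1+1})$. Applying (F2), and then averaging with Jensen's inequality, gives
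$$\frac14\le\big(\mathbb E\,\Xi_{Z_t}\big)^2\le4\cdot4^{-g}\sum_{a=R^{j_1+1}}^{3R^{j_1+1}-1}\bar\iota(a).$$
These ranges of $a$ are disjoint for different $j_0$. By Lemma 3, $\log n\ge4^gJ/64$. Since $J\ge c\log K$, this proves the claim for small $\epsilon$. ∎

## E Proof of Theorem 3

Take a 3-regular graph of girth greater than $2n$; regular graphs of arbitrarily large girth exist by Erdős and Sachs (1963). Let $P$ be its adjacency matrix divided by three. Put $X_s(i)=\mathbf e_i$, $Y=0$ and $T\ge\epsilon^{-2}$.

**Part 1.** Apply Lemma 2 with $b(z)=z$, for which $h$ is integral Lipschitz with $C=1$. Let $Q$ be the symmetric shift of the surrogate, and let $\pi_s(v)$ be the node selected by $\pi$.

For $s<T$, let $\nu_{s,v}$ be the law of $\pi_{s+1}(V')$ when $V'\sim Q(v,\cdot)$. The error in Lemma 2 has pointwise norm
$$\delta_s(v)=|\nu_{s,v}-P(\pi_s(v),\cdot)| .$$
So $\nu_{s,v}$ gives mass at least $1-\sqrt3\,\delta_s(v)$ to the neighbors of $\pi_s(v)$, and its atoms are at most $1/3+\delta_s(v)$.

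Fix $2\le s<T$. Let $V$ be uniform and $V'\sim Q(V,\cdot)$, and put $i=\pi_s(V)$ and $i'=\pi_{s+1}(V')$. The images of $\pi_s$ and $\pi_{s+1}$ contain at most $2n$ nodes, so they induce a forest. Root it, and let $f$ be the parent map, fixing the roots. If $i$ and $i'$ are adjacent, then $i'=f(i)$ or $i=f(i')$.

Given $V$, the law of $i'$ is $\nu_{s,V}$. Given $V'$, the law of $i$ is $\nu_{s-1,V'}$, because $Q$ is static and symmetric. Therefore
$$1-\sqrt3\,\mathbb E\delta_s\le\tfrac23+\mathbb E\delta_s+\mathbb E\delta_{s-1}.\tag{11}$$
Averaging over $s$ gives $(1-2/T)/3\le17(2+\sqrt3)\epsilon$, which is false.

**Part 2.** The proof of Lemma 2 also applies with $b(\mathcal A)$ replaced by $\mathcal S$ or by $2^{-1/2}\binom{\mathcal A}{\mathcal D}$, since both are contractions on every graph. In the first case it gives
$$\|\mathcal S'\pi X-\pi\mathcal SX\|\le17\epsilon .$$
In the second case it bounds both $\|\mathcal D\pi X-\pi X\|$ and $\|\mathcal A'\pi X-\pi\mathcal SX\|$ by $25\epsilon$. Since $\mathcal A'=\mathcal S'\mathcal D$, the displayed inequality then holds with $50\epsilon$.

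Now repeat the argument of Part 1 within a single snapshot $Q_s$, with $\pi_s$ in place of $\pi_{s+1}$. Symmetry of $Q_s$ gives (11) with $\delta_s$ in place of $\delta_{s-1}$. Hence $1/3\le50(2+\sqrt3)\epsilon$, which is again false. ∎
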